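\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Tc{\mathcal{T}}
\def\Uc{\mathcal{U}}
\def\fro{{\mathrm F}}
\def\sign{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local stability of sparse dictionary learning at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-penalized sparse coding cost is known to have a local minimum near the generating dictionary when the noise is weak enough for the Lasso to recover supports, and the guaranteed radius grows with the noise. We remove both limitations. For bounded coefficients and Gaussian noise of \emph{arbitrary} variance, a suitable penalty yields a local minimum within a radius that is bounded independently of the variance. Under strong noise, incoherence can be dropped as well. For $k$-sparse signals and a dictionary $D_0$ with $p$ atoms and coherence $\mu_0$, it suffices that $\|D_0\|^2(k/p)^{1-\mu_0}\log^2(p/k)$ be small, which allows any fixed coherence below one together with linear sparsity. Polynomially many signals suffice for incoherent tight frames; in general our sample size is exponential in the variance. We prove that, for large penalties, neither this exponential growth nor the exponent $1-\mu_0$ can be improved.
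\end{abstract}

\section{Introduction}
Sparse coding fits a dictionary to a set of signals by minimizing the average of their Lasso costs \citep{OF97,MBPS10}. When the atoms are meant to be interpreted, one needs to know whether this non-convex cost has a minimum near the dictionary $D_0\in\R^{m\times p}$ that produced the data.

For noiseless signals and an equality-constrained criterion, local optimality of $D_0$ was proved by \citet{GS10} for bases and by \citet{GWW11} for over-complete dictionaries. Sharp conditions for bases are due to \citet{WY18} and \citet{WWY20}. The penalized cost with noise was first analyzed by \citet{JGB12}. For coefficients of unit size and noise of level $\sigma$ per coordinate, their radius is at least of order $\sigma\sqrt m$, and their argument needs $\sigma\sqrt m=O(1)$. \citet{GJB15} sharpened that analysis and allowed outliers, but still require a noise vector whose norm is at most of the size of one coefficient. For a different criterion, \citet{S15} reached noise levels of order $1/\sqrt{\log p}$ and coherences of order $1/\sqrt{k\log p}$.

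These three noisy analyses recover the support of a typical signal, which becomes impossible once $\sigma$ is comparable to the coefficients. Estimators built on characteristic functions tolerate any Gaussian noise \citep{GVX14,P26}, but they give no information on the sparse coding cost. We study this cost on both sides of the support recovery threshold, and contribute the following:
\begin{itemize}
\item[--] Under essentially the coherence condition of \citet{JGB12}, a local minimum exists near $D_0$ at \emph{every} noise level. Up to logarithms, their term $\sigma\sqrt m$ is replaced by $\min\{\sigma,1\}\cdot\|D_0\|k\mu_0$. In their own regime, the number of signals drops by a factor of about $p$.
\item[--] Under strong noise, the result extends to coherent dictionaries and linear sparsity, including dictionaries in which sparse representations are not unique.
\item[--] For large penalties, we determine the optimal exponent in the coherence condition. We also show that the sample size is polynomial in $\sigma$ for incoherent tight frames, and must be exponential in $\sigma^2$ as soon as one atom is not an eigenvector of $D_0D_0^\top$.
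\end{itemize}

\section{Problem statement}
\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\fro$ for the Frobenius norm, and $D_J$ for the columns of $D$ indexed by $J$. The vector $\zeta_{-I}$ is $\zeta$ without the entries in $I$. Throughout, $2\le m\le p$, $p\ge4$, $n\ge3$ and $\rho=k/p$. Positive constants $c,C,c_0,C_1,\dots$ depend only on the law of the coefficients, and $c,C$ may change from line to line. In a hypothesis, $c$ is small enough and $C$ is large enough, given the numbered constants.

\subsection{Background on sparse coding}
Let $\Dc$ be the set of matrices $D=[d^1,\dots,d^p]\in\R^{m\times p}$ with unit columns. For a penalty $\lambda>0$ and independent signals $x^1,\dots,x^n$, put
\[
f_x(D)=\min_{\beta\in\R^p}\tfrac12\|x-D\beta\|^2+\lambda\|\beta\|_1,\qquad
F_n(D)=\frac1n\sum_{i=1}^nf_{x^i}(D),\qquad F(D)=\E f_x(D).
\]
The reference dictionary $D_0\in\Dc$ has coherence $\mu_0=\max_{i\ne j}|\ip{d_0^i}{d_0^j}|$. For any function $G$ on $\Dc$ we set $\Delta G(D)=G(D)-G(D_0)$.

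\subsection{Local minima on the oblique manifold}
If $\lambda$ is huge, $F_n$ is constant and every dictionary is a local minimum. We exclude this degeneracy by asking, as the proof of \citet{JGB12} does, for a barrier around $D_0$. Let $\angle(D,D_0)$ be the largest of the angles between $d^j$ and $d_0^j$, and let $\Cc(R)=\{D\in\Dc:\angle(D,D_0)\le R\}$.
\begin{definition}
A compact neighborhood $\Uc$ of $D_0$ in $\Dc$ \emph{traps} $F_n$ if every minimizer of $F_n$ over $\Uc$ is interior to $\Uc$. For $0<r\le R$, the function $F_n$ is \emph{$(r,R)$-confined} if every minimizer of $F_n$ over $\Cc(R)$ satisfies $\angle(D,D_0)<r$.
\end{definition}
In both cases these minimizers exist by continuity, and they are local minima of $F_n$ on $\Dc$. If $F_n$ is $(r,R)$-confined, then $\Cc(r)$ traps $F_n$.

\subsection{Probabilistic model of sparse signals}
A signal is $x=z+\varepsilon$ with $z=D_0\alpha$, and is built from three independent ingredients.

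\noindent(1) {\bf Support:} $J$ is uniform among the subsets of $\{1,\dots,p\}$ of size $k$.

\noindent(2) {\bf Coefficients:} $\alpha$ vanishes outside $J$. On $J$ its entries are independent copies of a centered variable $a$ with $v=\E a^2>0$ and $\E e^{ua}\le e^{u^2/2}$ for all $u$. The last condition fixes the scale.

\noindent(3) {\bf Noise:} the entries of $\varepsilon$ are i.i.d., centered and sub-Gaussian with parameter $\sigma$.

\noindent Each result uses one of two further assumptions:
\begin{itemize}
\item[\bf(S)] $|a|\ge\underline\alpha>0$ and $\E\,\sign(a)=0$;
\item[\bf(G)] $|a|\le1$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$.
\end{itemize}
Assumption (S) gives the model of \citet{JGB12}, who use the sign condition implicitly when they take expectations. Under (G), the coefficients may be arbitrarily close to zero and need not be symmetric.

\section{Main results}
Our first theorem is stated for a target radius $t$.
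\begin{theorem}[Local minimum at every noise level]\label{th:all}
Let $\omega=\|D_0\|\,k\mu_0$, $0<t\le1$ and $L=\log(p/t)$, with $t\sqrt L\le c$. Assume
\begin{itemize}
\item[]\textbf{(Coherence)} $\quad\omega\le c/\sqrt L\quad$ and $\quad\rho\|D_0\|^2\le c/L$,
\end{itemize}
together with one of the following:
\begin{itemize}
\item[]\textbf{(Low noise)} \ {\rm(S)} holds, $\ \sigma\le c_0/\sqrt L$, $\ t\ge C\omega\sigma\sqrt L$, \ and
$\displaystyle\ \frac n{\log^2n}\ge C\,\frac{mp^2}{t^2}\Big[(\sigma+t)\sqrt L+\frac{m\sigma^2}k\Big]$;
\item[]\textbf{(High noise)} {\rm(G)} holds, $\ \sigma>c_0/\sqrt L$, $\ t\ge C\omega L$, \ and $\ \log n\ge C\sigma^2L^2$.
\end{itemize}
Then there is a deterministic $\lambda$ such that, with probability at least $1-1/n$, a neighborhood of $D_0$ contained in $\{\|D-D_0\|_\fro\le t\}$ traps $F_n$. In particular, $F_n$ has a local minimum in this ball.
\end{theorem}

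For comparison, Theorem~1 of \citet{JGB12} assumes $\omega=O(1/\sqrt{\log p})$ and gives a radius of order
\[
\max\Big\{\frac p\omega\Big[e^{-1/(2\omega^2)}+\sqrt{mp\log(n)/n}\Big],\ \sigma\sqrt m\Big\}.
\]
Our condition $\omega\le c/\sqrt L$ reads $t\ge pe^{-c^2/\omega^2}$, which is their first term up to the constant in the exponent. Our second coherence condition is mild. If $p\ge2m$, then $\mu_0\ge p^{-1/2}$ by the Welch bound and $\|D_0\|^2\le2p\mu_0$ by Gershgorin's theorem, so that $\rho\|D_0\|^2\le\sqrt2\,\omega p^{-1/4}$.

The other two terms improve. In their range $\sigma\sqrt m\le t$, we need $n/\log^2n$ to be of order $mp^2/t^2$ at most, whereas they need $n/\log n$ of order $mp^3/(\omega t)^2$ (with a smaller failure probability). More importantly, the noise term $\sigma\sqrt m$ becomes $\omega\sigma\sqrt L$ and then saturates at $\omega L$. Beyond that point, more noise costs signals but no accuracy. For an orthogonal dictionary, $\omega=0$ and the noise term disappears.

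\paragraph{Coherent dictionaries and linear sparsity:} The high-noise argument never recovers a support, and it needs far less than incoherence. Let $M(\theta)=\E e^{\theta|a|}$.
\begin{theorem}[Local minimum without incoherence]\label{th:coh}
Assume {\rm(G)}, let $3\le K\le p/k$, and define $\theta$ by $M(\theta)=K$, so that $\log K\le\theta\le\log K/\E|a|$. Take $\lambda=\theta\sigma^2$. If
\begin{itemize}
\item[]\textbf{(Coherence)} $\quad\|D_0\|^2K^{-(1-\mu_0)}\log^2K\le c$,
\item[]\textbf{(Noise)} $\quad\sigma^2\ge\log p/\log K$,
\item[]\textbf{(Sample complexity)} $\quad\log n\ge2\sigma^2\theta^2$,
\end{itemize}
then, with probability at least $1-1/n$, $F_n$ is $(r,1/\theta)$-confined with $r=C_1\|D_0\|^2K^{-(1-\mu_0)}\log K$.
\end{theorem}
With $K=p/k$, the error per atom is $O(\|D_0\|^2(k/p)^{1-\mu_0}\log(p/k))$, uniformly in $\sigma$. If $\|D_0\|$ is bounded and $\mu_0\le0.99$, say, any fixed accuracy is reached with a constant $K$. The sparsity can then be proportional to $p$, and $n$ is polynomial in $p$ when $\sigma^2$ is of order $\log p$. An example is an orthogonal sum of planes, each carrying three atoms at $120$ degrees, in which even $2$-sparse representations are not unique. The lower bound on $\sigma$ can always be met by adding Gaussian noise to the data.

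\paragraph{Tight frames:} For tight frames, the dependence of $n$ on $\sigma$ is polynomial.
\begin{theorem}[Local minimum for tight frames]\label{th:tight}
Assume {\rm(G)} and $D_0D_0^\top=BI$, where $B=p/m$. Take $\lambda^2=C_1\sigma^2\log(p\sigma)$. If
\begin{itemize}
\item[]\textbf{(Coherence)} $\quad B\mu_0\le c\quad$ and $\quad k\le\min\{m,p/4\}$,
\item[]\textbf{(Noise)} $\quad\sigma\ge1\quad$ and $\quad\sigma^2\ge CB^2\log(p\sigma)$,
\item[]\textbf{(Sample complexity)} $\quad n\ge(p\sigma)^{2C_1}$,
\end{itemize}
then, with probability at least $1-1/n$, $F_n$ is $(r,c_2/B)$-confined with $r=C_2B(\mu_0^2+\lambda^2/\sigma^4)$.
\end{theorem}
\begin{corollary}\label{cor:hd}
Let $D_0$ be the Hadamard--Dirac dictionary and $k\le c\sqrt{m/\log m}$, and assume {\rm(S)} and {\rm(G)}. Fix $r_0>0$. For $m$ large enough and every $\sigma\ge0$, a number of signals polynomial in $m(1+\sigma)$ suffices for a neighborhood contained in $\Cc(r_0)$ to trap $F_n$ with probability at least $1-1/n$, for a suitable $\lambda$.
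\end{corollary}

\paragraph{Optimality:} Call $\lambda$ \emph{large} if $(1-\mu_0)\lambda^2\ge32\sigma^2\log\sigma$. As $\sigma\to\infty$, all the penalties used above are large.
\begin{theorem}[Limits of large penalties]\label{th:low}
Assume {\rm(G)}.
\begin{itemize}
\item[\rm(a)] Let $0<\mu<1$, $0<r\le\min\{\mu,1-\mu\}/8$ and $24/\mu^2\le k\le p/2$, and let $a$ be uniform on $\{\pm1\}$. There is a square dictionary with
\[
\mu_0=\mu\qquad\text{and}\qquad\|D_0\|^2\le25\mu^{-2}(p/k)^{1-\mu+2r}
\]
such that, for all sufficiently large $\sigma$ and all large $\lambda$, no local minimum of $F$ lies in $\Cc(r)$.
\item[\rm(b)] Fix $k$ and $D_0$ with $\mu_0<1$, and suppose that some atom is not an eigenvector of $D_0D_0^\top$. There are $r,\theta_0>0$ such that the following holds for all sufficiently large $\sigma$ and all large $\lambda$. If $\lambda\le\theta_0\sigma^2$, no local minimum of $F$ lies in $\Cc(r)$. Otherwise, $F_n$ is constant with probability at least $1-ne^{-\theta_0^2\sigma^2/4}$.
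\end{itemize}
\end{theorem}
Since $F_n\to F$ uniformly, $(r',R)$-confinement of $F_n$ for all large $n$, with $r'<R$, produces a local minimum of $F$ in $\Cc(r')$. Part (a) thus shows that the exponent $1-\mu_0$ in Theorem~\ref{th:coh} cannot be increased. Part (b) shows that, for a typical non-tight frame, any large penalty that works in the limit of infinite data needs a sample size exponential in $\sigma^2$.

\section{Architecture of the proofs}\label{sec:arch}
\paragraph{Control of $F$ at low noise:} Here we keep the scheme of \citet{JGB12} and freeze the signs of the code. We use sign recovery at one dictionary at a time, and only to compute a mean and a variance. The noise then enters through its correlations with single atoms instead of through its norm. The resulting bias, of order $\lambda\omega$, already appears in \citet{GJB15}.

\paragraph{Decoupling of the atoms at high noise:} Put
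\[
\theta=\lambda/\sigma^2,\qquad\gamma=\lambda/\sigma,\qquad\ell(u)=\tfrac12(|u|-\lambda)_+^2,\qquad h(u)=\E\,\ell(u+\sigma g),
\]
where $g$ is standard normal. When $\gamma$ is large, a signal is much less likely to excite two atoms than one. Hence $F(D)$ is close to $\frac12\E\|x\|^2-\sum_j\Psi(d^j)$, where, for a unit vector $d$,
\[
\Psi(d)=\E\,\ell(\ip dx)=\E\,h(S),\qquad S=\ip dz=\ip\zeta\alpha,\qquad\zeta=D_0^\top d.
\]
Most signals then receive the zero code, so this $\lambda$ serves to estimate the dictionary and not to encode the data.

\paragraph{Control of $\Psi$:} The noise smooths $\ell$ into nearly a multiple of $\cosh(\theta u)$. Thus $\Psi$ behaves like a moment generating function, whose argument $\theta$ we are free to tune. We choose $\theta$ so that the true atom attracts $d$ while its neighbors barely do. Contrasts of this kind are classical in independent component analysis \citep{HO97,Y00,GVX14}. For small $\theta$ and a tight frame, $\Psi$ reduces to the $\ell_4$ criterion studied by \citet{QZLZZ20}. What we add is that the sparse coding cost computes such a contrast by itself, together with the resulting conditions on $D_0$.

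\paragraph{From $F$ to $F_n$:} In both regimes, Bernstein's inequality on a net completes the proof.

\section{Conclusion}
Support recovery is not needed for the local stability of sparse coding, and Gaussian noise of any level can be tolerated. Several questions remain open. Our high-noise results use bounded coefficients and the rotation invariance of the noise. Theorem~\ref{th:low} does not cover penalties below the order $\sigma\sqrt{\log\sigma}$. We also do not know whether the condition of Theorem~\ref{th:coh} suffices at low noise when no noise is added.

\appendix
\section{Detailed statements for large penalties}
We use the notation of Section~\ref{sec:arch}. Lemmas~\ref{lem:pair}--\ref{lem:dev} are proved in Appendix~\ref{app:tech}. The high-noise part of Theorem~\ref{th:all}, and Theorem~\ref{th:coh}, are special cases of the next result. Let
\[
\nu=\max_j\Big(\sum_{i\ne j}\ip{d_0^i}{d_0^j}^2\Big)^{1/2}\le\min\{\|D_0\|,\sqrt p\,\mu_0\},\qquad
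\chi=\theta M(\mu_0\theta)\Big(\rho+\frac{e^{1/(2\sigma^2)}}{M(\theta)}\Big).
\]
\begin{proposition}\label{pr:main}
Assume {\rm(G)}, $\theta\ge1$, $\gamma\ge2$, $0<r\le1/\theta$ and
\begin{itemize}
\item[]\textbf{(Drift)} $\quad C\chi\|D_0\|(\nu+\|D_0\|r)\le r$,
\item[]\textbf{(Penalty)} $\quad(1-\mu_0)\gamma^2\ge C\,[\sigma^{-2}+\log(p\gamma/r)]$.
\end{itemize}
If $n\ge e^{2\gamma^2}$, then $F_n$ is $(r,1/\theta)$-confined with probability at least $1-1/n$.
\end{proposition}

Both Proposition~\ref{pr:main} and Theorem~\ref{th:tight} rest on a reduction to a single atom. A \emph{ray} is a curve $d(\varphi)=d_0^j\cos\varphi+w\sin\varphi$, where $w$ is a unit vector orthogonal to $d_0^j$. Dots denote derivatives in $\varphi$. Along a ray, $\|\dot d\|=1$ and
\begin{equation}\label{eq:ray}
\zeta_j=\cos\varphi,\qquad\|\zeta_{-j}\|_\infty\le\mu_0+\varphi,\qquad\|\zeta_{-j}\|\le\nu+\|D_0\|\varphi,\qquad\dot\Psi=\E[h'(S)\dot S].
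\end{equation}
\begin{proposition}\label{pr:red}
Assume {\rm(G)}, $\lambda\ge1$, $\gamma\ge2$, $0<r\le R\le(1-\mu_0)/4$ and $(1-\mu_0)\gamma^2\ge C\log(p\gamma(1+\sigma))$. Suppose that, on every ray, $\E e^{\theta|S|}\le H$ for $\varphi\in[0,R]$ and $\dot\Psi\le-\kappa\varphi$ for $\varphi\in[r/2,R]$, where
\begin{equation}\label{eq:gain}
\kappa r^2\ge H\exp\big(-\gamma^2/2-(1-\mu_0)\gamma^2/16\big).
\end{equation}
If $n\ge e^{2\gamma^2}$, then $F_n$ is $(r,R)$-confined with probability at least $1-1/n$.
\end{proposition}

We will also use $Q(u)=\Pr(u+\sigma g>\lambda)$, $q=Q(0)$ and $q_1=Q'(0)=e^{-\gamma^2/2}/(\sigma\sqrt{2\pi})$. Differentiation gives
\begin{equation}\label{eq:h}
h'(0)=0,\qquad h''(u)=Q(u)+Q(-u),\qquad h'''(u)=2q_1e^{-u^2/(2\sigma^2)}\sinh(\theta u).
\end{equation}

\section{Proof of Proposition~\ref{pr:red}}
Let $16\epsilon$ be the right-hand side of \eqref{eq:gain}, and let $D\in\Cc(R)$. By Lemma~\ref{lem:pair}, the variable $f_x(D)-\frac12\|x\|^2+\sum_j\ell(\ip{d^j}x)$ vanishes outside the event $\Bc$ defined there. On $\Bc$ we have $\|x\|>\lambda\ge1$, so its modulus is at most $p\|x\|^3$. The same lemma and the lower bound on $\gamma$ give
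\[
\Big|F(D)-\tfrac12\E\|x\|^2+\sum_j\Psi(d^j)\Big|\le Cp^3(k+\lambda+\sigma\sqrt m)^3He^{-\gamma^2/2-(1-\mu_0)\gamma^2/8}\le\epsilon .
\]
Next apply Lemma~\ref{lem:dev}. Since $|\Delta f_x|\le\|x\|^2/2$, we may take $U=Cp^2(1+\sigma)^2\log n$ and $V=U^2$. As $H\ge1$, we have $1/\epsilon\le16e^{9\gamma^2/16}$. The requirement of the lemma therefore follows from $n/\log^3n\ge Cp^6(1+\sigma)^4e^{9\gamma^2/8}$, which holds for $n\ge e^{2\gamma^2}$. So $|\Delta F_n-\Delta F|\le\epsilon$ on $\Cc(R)$ with probability at least $1-1/n$.

On this event, suppose that an atom of $D\in\Cc(R)$ makes an angle at least $r$ with its reference atom. Move it along its ray to the angle $r/2$. This increases $\Psi$ by at least $3\kappa r^2/8\ge6\epsilon$, and hence decreases $F_n$ by at least $2\epsilon$. So $D$ is not a minimizer. \qed

\section{Proof of Proposition~\ref{pr:main}}
\paragraph{Consequences of the hypotheses:} Since $|a|\le1$, we have $M(\theta)\le e^{(1-\mu_0)\theta}M(\mu_0\theta)$, so $\chi\ge e^{-(1-\mu_0)\theta}$. By (Drift), $\chi$ is small, and so $R=1/\theta\le(1-\mu_0)/4$. By (Penalty), $\lambda=\gamma\sigma\ge1$. Hence $\theta\le\gamma^2$, $\sigma\le\gamma$ and $1/\theta\le\sigma^2$.

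Fix a ray from $d_0^j$ and $\varphi\le1/\theta$. Write $C_\star$ for the constant in (Drift). By \eqref{eq:ray},
\begin{equation}\label{eq:drift}
\chi\|D_0\|\|\zeta_{-j}\|\le\max\{r,\varphi\}/C_\star,\qquad\text{and so}\qquad\theta^2\rho M(\mu_0\theta)\|\zeta_{-j}\|^2\le\theta\chi\|D_0\|\|\zeta_{-j}\|\le1 .
\end{equation}
For $i\ne j$ we have $(\theta+1)|\zeta_i|\le\mu_0\theta+3$, so $M((\theta+1)|\zeta_i|)\le e^3M(\mu_0\theta)$. Let $I$ be $\{j\}$ or $\{i,j\}$, and $Y_I=\sum_{l\notin I}\zeta_l\alpha_l$. Conditionally on $(J\cap I,\alpha_I)$, Lemma~\ref{lem:mgf} and \eqref{eq:drift} give
\begin{equation}\label{eq:Y}
\E Y_I=0,\qquad\E Y_I^2\le2/\theta^2\le2\sigma^2,\qquad\E e^{(\theta+1)|Y_I|}\le C .
\end{equation}
In particular $\E e^{\theta|S|}\le H:=CM(\theta)$.

Let $b_i=\E[\alpha_ih'(S)]$, so that $\dot\Psi=\sum_ib_i\dot\zeta_i$. Given $i\in J$, the coefficient $\alpha_i$ is centered and independent of $S-\zeta_i\alpha_i$. Therefore
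\begin{equation}\label{eq:b}
b_i=\rho\,\zeta_i\int_0^1\E\big[\alpha_i^2\,h''(S-u\zeta_i\alpha_i)\,\big|\,i\in J\big]\,du .
\end{equation}
Put $A=\E Q(|a|)$. By Lemma~\ref{lem:gauss}(iii), $A\ge qe^{-1/(2\sigma^2)}M(\theta)$.

\paragraph{The true atom:} For $i=j$, keep only $u\le1/\theta$ in \eqref{eq:b}. There $(1-u)\zeta_j\ge1-2/\theta\ge1/2$, and
\[
h''(S-u\zeta_j\alpha_j)\ge Q\big((1-u)\zeta_j|\alpha_j|+\sign(\alpha_j)Y_{\{j\}}\big).
\]
By \eqref{eq:Y} and Lemma~\ref{lem:gauss}(ii) and (i), the mean of the right-hand side given $\alpha_j$ is at least $e^{-5}Q(|\alpha_j|)$. Both $a^2$ and $Q(|a|)$ increase with $|a|$, so $\E[a^2Q(|a|)]\ge vA$. Hence $b_j\ge c\rho A/\theta$.

\paragraph{The other atoms:} For $i\ne j$, \eqref{eq:h} and Lemma~\ref{lem:gauss}(i) give
\[
h''(S-u\zeta_i\alpha_i)\le2Q(|\alpha_j|)\exp\big((\theta+1)(|\zeta_i\alpha_i|+|Y_{\{i,j\}}|)\big).
\]
Since $\Pr(j\in J\mid i\in J)\le\rho$, we have $\E[Q(|\alpha_j|)\mid i\in J]\le q+\rho A$. With \eqref{eq:Y} this yields
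\[
|b_i|\le C\rho|\zeta_i|M(\mu_0\theta)(q+\rho A)\le C\chi|\zeta_i|\,b_j .
\]

\paragraph{Conclusion:} None of these constants depends on $C_\star$. Since $\|\dot\zeta\|\le\|D_0\|$, \eqref{eq:drift} shows that, for $C_\star$ large and $r/2\le\varphi\le1/\theta$,
\[
\dot\Psi\le-b_j\big(\sin\varphi-C\chi\|D_0\|\|\zeta_{-j}\|\big)\le-b_j\varphi/2 .
\]
We may thus take $\kappa=c\rho A/\theta$. As $q\ge ce^{-\gamma^2/2}/\gamma$, we get $\kappa r^2/H\ge c\,(p\gamma/r)^{-3}e^{-1/(2\sigma^2)}e^{-\gamma^2/2}$. Now (Penalty) implies \eqref{eq:gain}, and Proposition~\ref{pr:red} applies. \qed

\section{Proof of Theorem~\ref{th:all}}
\subsection{Low noise}
Take $\lambda=C_1(\sigma+t)\sqrt L$ with $C_1$ large. Once $C_1$ is fixed, the hypotheses make $\lambda$, $\lambda\omega/t$, $\rho\|D_0\|^2$ and $1/L$ as small as we wish. Fix $D=D_0+E\in\Dc$ with $\|E\|_\fro=t$.

\paragraph{First step, sign recovery at a fixed dictionary:} Condition on $J$. Let $s=\sign(\alpha_J)$, $G=D_J^\top D_J$ and $\delta=k\mu_0+3t\le4c/\sqrt L$. Expanding $D=D_0+E$ gives $\|G-I\|_\fro\le\delta$ and $\|D_J^\top d^l\|\le\delta$ for $l\notin J$. Define
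\[
\phi_x(D)=\min_{\beta\in\R^k}\tfrac12\|x-D_J\beta\|^2+\lambda s^\top\beta .
\]
Let $e=\varepsilon-E_J\alpha_J$, and let $P$ be the projector onto the range of $D_J$. The minimizer $\beta$ and the residual $y=x-D_J\beta$ are
\begin{equation}\label{eq:closed}
\beta=\alpha_J+G^{-1}(D_J^\top e-\lambda s),\qquad y=(I-P)e+\lambda D_JG^{-1}s .
\end{equation}
The entries of $\beta-\alpha_J+\lambda s$, and the variables $\ip{d^l}y$ for $l\notin J$, are sub-Gaussian with parameter at most $2(\sigma+t+\lambda\delta)\le2\lambda(1/C_1+4c)/\sqrt L$. Since $p\le e^L$, they are all smaller than $\lambda$ in modulus, except with probability $e^{-20L}$. In that case $\sign(\beta)=s$, because $2\lambda<\underline\alpha$. The optimality conditions of the Lasso then hold, and $f_x(D)=\phi_x(D)$. The same argument applies to $D_0$. Thus
\begin{equation}\label{eq:coinc}
\Pr\big(\Delta f_x(D)\ne\Delta\phi_x(D)\big)\le2e^{-20L}.
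\end{equation}

\paragraph{Second step, the mean:} From now on, $\beta$ and $y$ denote the quantities \eqref{eq:closed} at $D_0$, and $G_0=D_{0,J}^\top D_{0,J}$. We expand the quadratic that defines $\phi_x(D)$ around this $\beta$. Since $D_{0,J}^\top y=\lambda s$,
\begin{equation}\label{eq:exp}
\Delta\phi_x(D)=-y^\top E_J\beta+\tfrac12\|E_J\beta\|^2-\tfrac12\xi^\top G^{-1}\xi,\qquad\xi=D_J^\top E_J\beta-E_J^\top y .
\end{equation}
Given $J$, formula \eqref{eq:closed} shows that $\frac v2I\preceq\E\beta\beta^\top\preceq2I$ and $\E yy^\top\preceq C\lambda^2I$. As the noise is white, it also gives
\[
\E\,\beta y^\top=\lambda\big(\E|a|\,G_0^{-1}-\lambda G_0^{-2}\big)D_{0,J}^\top .
\]
The matrix in parentheses has bounded diagonal, and its off-diagonal part has Frobenius norm at most $Ck\mu_0$. The diagonal entries of $D_{0,J}^\top E_J$ are $-\frac12\|d^j-d_0^j\|^2$. Call its off-diagonal part $O_J$, and put $\tau_J=\|E_J\|_\fro\le t\le\lambda$. Given $J$, we obtain
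\begin{gather*}
|\E\,y^\top E_J\beta|\le C\lambda(\tau_J^2+k\mu_0\|O_J\|_\fro),\qquad\tfrac v2\tau_J^2\le\E\|E_J\beta\|^2\le2\tau_J^2,\\
\E\|\xi\|^2\le C(\lambda^2\tau_J^2+\|O_J\|_\fro^2).
\end{gather*}
Averaging over $J$, we have $\E\tau_J^2=\rho t^2$ and $\E\|O_J\|_\fro^2\le\rho^2\|D_0^\top E\|_\fro^2\le\rho^2\|D_0\|^2t^2$. Therefore
\[
\E\Delta\phi_x(D)\ge\rho t^2\big[v/4-C(\lambda+\lambda\omega/t+\rho\|D_0\|^2)\big]\ge v\rho t^2/5 .
\]

\paragraph{Third step, the variance:} Given $J$, the vector $Z=(\alpha_J,s,\varepsilon/\sigma)$ splits into independent centered blocks of size at most two, with bounded fourth moments (omit $\varepsilon$ if $\sigma=0$). Expanding the square gives $\mathrm{Var}(Z^\top NZ)\le C\|N\|_\fro^2$ for every matrix $N$. The maps $Z\mapsto y$ and $Z\mapsto\beta$ are linear, with norms at most $C\lambda$ and $C$. So \eqref{eq:exp} is a form $Z^\top NZ$ with $\|N\|_\fro\le C\lambda\tau_J$. By the second step and $\|O_J\|_\fro\le2\tau_J$, its conditional mean is also at most $C\lambda\tau_J$ in modulus. Hence $\E(\Delta\phi_x(D))^2\le C\lambda^2\rho t^2$.

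\paragraph{Last step:} Using $\alpha$ as a code gives $|\Delta f_x(D)|\le W:=\|\varepsilon\|^2+t^2\|\alpha\|^2+\lambda\|\alpha\|_1$, and $\E W^4\le Cp^4$. By \eqref{eq:coinc} and the Cauchy--Schwarz inequality, passing from $\phi$ to $f$ costs at most $Cp^2e^{-10L}\le Ce^{-8L}$ in the two moment bounds. Since $\lambda^2\rho t^2\ge e^{-4L}$, we conclude that
\[
\Delta F(D)\ge v\rho t^2/6,\qquad\E(\Delta f_x(D))^2\le V:=C\lambda^2\rho t^2 .
\]
Apply Lemma~\ref{lem:dev} to the set $\{D\in\Dc:\|D-D_0\|_\fro=t\}$, with $\epsilon=v\rho t^2/7$ and $U=C(m\sigma^2+\lambda k)\log n$, which bounds $W$ on $\Tc$. Its requirements follow from $n/\log^2n\ge Cmp^2(\lambda+m\sigma^2/k)/t^2$. So $\Delta F_n>0$ on this set with probability at least $1-1/n$, and the ball of radius $t$ traps $F_n$.

\subsection{High noise}
Apply Proposition~\ref{pr:main} with $\theta=C_2L$ and $r=t/\sqrt p$, where $C_2$ is large given $c_0$. By Jensen's inequality,
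\[
e^{1/(2\sigma^2)}/M(\theta)\le\exp\big(L/(2c_0^2)-C_2L\,\E|a|\big)\le e^{-L}\le\rho .
\]
Also $\mu_0\theta\le C_2\omega L\le1$, so $\chi\le6C_2L\rho$. It follows that $\chi\|D_0\|^2\le6C_2c$ and $\chi\|D_0\|\nu\le6C_2L\omega/\sqrt p$. Since $t\ge C\omega L$, this gives (Drift). Next, $L\le2\sqrt{p/t}$ gives $r\theta\le2C_2\sqrt t\le1$. Finally $\gamma^2=C_2^2\sigma^2L^2\ge C_2^2c_0^2L$, while $\sigma^{-2}\le L/c_0^2$ and $\log(p/r)\le2L$. This gives (Penalty), and $n\ge e^{2\gamma^2}$ by assumption. So $\Cc(r)$ traps $F_n$, and it lies in the Frobenius ball of radius $t$. \qed

\section{Proofs of Theorems~\ref{th:coh} and~\ref{th:tight} and of Corollary~\ref{cor:hd}}
\subsection{Proof of Theorem~\ref{th:coh}}
We have $\sigma\ge1$, $\rho\le1/K$ and, by Jensen's inequality, $M(\mu_0\theta)\le K^{\mu_0}$. Hence $\chi\le3\theta K^{-(1-\mu_0)}$. For $C_1$ large and then $c$ small, we get $1/p\le r\le1/\theta$, and (Drift) holds because $\nu\le\|D_0\|$.

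The coherence condition forces $(1-\mu_0)\theta\ge\log(1/c)$. So $\gamma\ge2$ and $(1-\mu_0)\gamma^2\ge\lambda\log(1/c)$. On the other hand $\lambda=\theta\sigma^2\ge\max\{\log p,\gamma\}$, so $\sigma^{-2}+\log(p\gamma/r)\le4\lambda$. Thus (Penalty) holds, and Proposition~\ref{pr:main} applies. \qed

\subsection{Proof of Theorem~\ref{th:tight}}
Here $\gamma^2=C_1\log(p\sigma)$ and $\theta=\gamma/\sigma$. So $1/\sigma\le\theta\le1/2$, and $B\theta$ is as small as we wish. By \eqref{eq:h}, $|h'''(u)-2q_1\theta u|\le2q_1\theta^3|u|^3e^{|u|/2}$. Integrating twice,
\begin{equation}\label{eq:taylor}
\big|h'(u)-2qu-\tfrac13q_1\theta u^3\big|\le q_1\theta^3|u|^5e^{|u|/2}.
\end{equation}
Along a ray, $\|\zeta\|^2=\|\dot\zeta\|^2=B$. Hence $\E S^2=\rho vB$ is constant and $\E[S\dot S]=0$. With $\rho_2=\frac{k(k-1)}{p(p-1)}\le\rho/4$, we have
\[
\E S^4=\tau\sum_i\zeta_i^4+3\rho_2v^2B^2,\qquad\tau=\rho\,\E a^4-3\rho_2v^2\ge\rho v^2/4 .
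\]
Therefore $\E[S^3\dot S]=\tau\sum_i\zeta_i^3\dot\zeta_i\le\tau[-\cos^3\varphi\sin\varphi+B(\mu_0+\varphi)^2]$.

As $\rho B\le1$, Lemma~\ref{lem:mgf} gives $\E\cosh S\le1+C\rho B$, and likewise for $\dot S$. In particular we may take $H=C$. Since $u^6e^{u/2}\le C(\cosh u-1)$ for $u\ge0$, we also get $\E[|S|^5e^{|S|/2}|\dot S|]\le C\rho B$. Inserting these bounds in \eqref{eq:taylor},
\[
\dot\Psi\le\tfrac13q_1\theta\tau\big[-\cos^3\varphi\sin\varphi+B(\mu_0+\varphi)^2+CB\theta^2\big].
\]
For $C_2$ large and $c_2$ small, the bracket is at most $-\varphi/2$ on $[r/2,R]$, where $r=C_2B(\mu_0^2+\theta^2)$ and $R=c_2/B$. The hypotheses ensure that $\mu_0\le1/2$ and $r\le R\le(1-\mu_0)/4$. With $\kappa=q_1\theta\tau/6$ we have $\kappa r^2\ge c(p\sigma)^{-6}e^{-\gamma^2/2}$. So Proposition~\ref{pr:red} applies for $C_1$ large. \qed

\subsection{Proof of Corollary~\ref{cor:hd}}
Here $p=2m$, $B=2$ and $\mu_0=m^{-1/2}$. Theorem~\ref{th:all}, with $t$ a small multiple of $1/\sqrt{\log p}$, covers $\sigma\le c_3/\sqrt{\log p}$. Theorem~\ref{th:tight} covers $\sigma\ge C_3\sqrt{\log p}$, where constants may now depend on $r_0$.

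In between, apply Proposition~\ref{pr:main} with $\gamma^2=C_4\log p$ and $r=1/\theta$. Then $\sqrt{C_4}/C_3\le\theta=O(\log p)$ and $\lambda\ge c_3\sqrt{C_4}$. For $C_4$ large and then $m$ large, we have $r\le r_0$, $\mu_0\theta\le1$ and $1/(2\sigma^2)=\theta/(2\lambda)\le\theta\,\E|a|/2$. So $\theta\chi\le e\theta^2(\rho+e^{-\theta\E|a|/2})$ is as small as we wish, which gives (Drift). (Penalty) holds because $\sigma^{-2}\le c_3^{-2}\log p$, and $e^{2\gamma^2}=p^{2C_4}$. \qed

\section{Proof of Theorem~\ref{th:low}}
\paragraph{A necessary condition:} Fix $D_0$, $k$ and $r\le(1-\mu_0)/8$, and let $\sigma\to\infty$. The estimates below are uniform over large $\lambda$ and over $\Cc(r)$. Let $D\in\Cc(r)$ be a local minimum of $F$, and let $d=d^j$. We claim that
\begin{equation}\label{eq:nec}
\text{the angle between $d$ and }\ \Gamma:=\E[\sinh(\theta S)z]\ \text{ is $o(1)$.}
\end{equation}
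Let $\beta(x)$ be the Lasso solution at $D$ given by Lemma~\ref{lem:pair} outside $\Bc$, and the solution of least Euclidean norm on $\Bc$. Comparison with the zero code gives $\|x-D\beta\|\le\|x\|$ and $\|\beta\|_1\le\|x\|^2/(2\lambda)$. The smooth function $D'\mapsto\E[\frac12\|x-D'\beta\|^2+\lambda\|\beta\|_1]$ majorizes $F$ and equals it at $D$, so it is stationary at $D$. With $\Pi=I-dd^\top$, this means that $\Pi\,\E[\beta_j(x-D\beta)]=0$.

Outside $\Bc$ we have $\beta_j\Pi(x-D\beta)=\ell'(\ip dx)\Pi x$. The latter has mean $\Pi\,\E[h'(S)z]$, because $\Pi\varepsilon$ is independent of $(\ip dx,z)$. Lemma~\ref{lem:pair} with $H=e^{k\gamma/\sigma}$, and the definition of a large penalty, now give
\[
\|\Pi\,\E[h'(S)z]\|\le2\,\E[\|x\|^3\mathbf 1_\Bc]=o(e^{-\gamma^2/2}/\gamma)=o(q_1/\theta).
\]
Since $\gamma\to\infty$, Lemma~\ref{lem:gauss} gives $q=(1+o(1))q_1/\theta$. Integrating \eqref{eq:h} twice, we get $h'(u)=(1+o(1))\,2q_1\theta^{-2}\sinh(\theta u)$ for $|u|\le k$. Hence $\|\Pi\Gamma\|=o(\theta+\E|\sinh\theta S|)$. On the other hand,
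\[
\ip d\Gamma=\E[S\sinh\theta S]\ge\E|S|\cdot\E|\sinh\theta S|\ge\theta(\E|S|)^2,\qquad\E|S|\ge\rho\,\E|a|\cos r .
\]
This proves \eqref{eq:nec}.

\paragraph{Proof of (b):} As $\theta\to0$, we have $\Gamma/\theta=\rho vD_0D_0^\top d+O(\theta^2)$. If $d_0^j$ is not an eigenvector, this contradicts \eqref{eq:nec} when $r$ and $\theta_0$ are small and $\theta\le\theta_0$. If $\lambda>\theta_0\sigma^2$, then $\Pr(\|x\|>\lambda)\le e^{-\theta_0^2\sigma^2/4}$ for $\sigma$ large. Finally, $f_x$ is constant on $\Dc$ whenever $\|x\|\le\lambda$.

\paragraph{Proof of (a):} Let $T=24/\mu^2$ and $N=\lceil T\rho^{-(1-\mu+2r)}\rceil$, so that $T\le N\le p$. Let the first $N$ atoms have pairwise inner products $\mu$, and let all other pairs of atoms be orthogonal. Then $\|D_0\|^2\le N$, which gives the announced bound.

Take $d=d^1$. We have $\zeta_1\ge1-r$, $|\zeta_i-\mu|\le r$ for $2\le i\le N$, and $|\zeta_l|\le r$ for $l>N$. Moreover $\Gamma=\sum_ib_id_0^i$, where now
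\[
b_i=\E\Big[\mathbf 1_{i\in J}\tanh(\theta\zeta_i)\prod_{l\in J}\cosh(\theta\zeta_l)\Big].
\]
Put $\Sigma=\sum_{i=2}^Nb_i$. By \eqref{eq:nec}, the angle between $\Gamma$ and $d_0^1$ is eventually at most $2r$. Then
\[
(1-\mu)b_1\ge\ip\Gamma{d_0^1-d_0^2}\ge(1-\mu-4r)\|\Gamma\|\ge\tfrac{1-\mu}2\ip\Gamma{d_0^1}=\tfrac{1-\mu}2(b_1+\mu\Sigma).
\]
So $\mu\Sigma\le b_1$. We show that this fails for every $\theta>0$.

Suppose first that $\theta\le\log(1/\rho)$. For $2\le i\le N$, split the expectation according to whether $J$ contains one or both of $1$ and $i$. This gives $u,u'\ge0$ such that
\[
b_1=\sinh(\theta\zeta_1)(u+u'\cosh\theta\zeta_i),\qquad b_i=\sinh(\theta\zeta_i)(u+u'\cosh\theta\zeta_1).
\]
Hence $b_i/b_1\ge\sinh(\theta(\mu-r))/\sinh\theta\ge(\mu-r)e^{-\theta(1-\mu+r)}$. Summing over $i$ gives $\Sigma/b_1\ge\mu T/4>1/\mu$.

Suppose now that $\theta>\log(1/\rho)\ge\log2$. Reweight the law of $J$ by $\prod_{l\in J}\cosh(\theta\zeta_l)$, let $\tilde\E$ be the normalized expectation, and put $X=|J\cap\{1,\dots,N\}|$. Replacing an element $l>N$ of $J$ by a missing element $i\le N$ multiplies the weight by at least $w=\frac12\rho^{-(\mu-2r)}$. Summing over such pairs,
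\[
p\,\tilde\E X\ge w\,\tilde\E[(N-X)(k-X)]\ge w\big(Nk-(N+k)\tilde\E X\big).
\]
Thus $1/\tilde\E X\le p/(wNk)+1/k+1/N\le4/T$, and
\[
\Sigma/b_1\ge\tanh(\theta\mu/2)(\tilde\E X-1)\ge\tfrac\mu4(T/4-1)>1/\mu .
\]
Both cases contradict $\mu\Sigma\le b_1$. \qed

\section{Technical lemmas}\label{app:tech}
\begin{lemma}[Two atoms are rarely excited together]\label{lem:pair}
Assume {\rm(G)}. Let $D\in\Cc(R)$ with $R\le(1-\mu_0)/4$, and suppose that $\E e^{\theta|\ip{d^j}z|}\le H$ for all $j$. Put $u=D^\top x$, and let $\Bc$ be the event that $|u_i|+|u_j|>2\lambda$ for some $i\ne j$. Outside $\Bc$, the vector $\beta=(\ell'(u_j))_j$ solves the Lasso and $f_x(D)=\frac12\|x\|^2-\sum_j\ell(u_j)$. Moreover,
\[
\E[\|x\|^3\mathbf 1_\Bc]\le Cp^2(k+\lambda+\sigma\sqrt m)^3H\exp\big(-\gamma^2/2-(1-\mu_0)\gamma^2/8\big).
\]
\end{lemma}
\begin{proof}
Outside $\Bc$, at most one $|u_j|$ exceeds $\lambda$. If none does, the zero code is optimal. If $|u_j|>\lambda$, then $\ip{d^j}{x-D\beta}=\lambda\,\sign(\beta_j)$, and $|\ip{d^i}{x-D\beta}|\le|u_i|+|u_j|-\lambda\le\lambda$ for $i\ne j$. These are the optimality conditions, and the value follows by substitution.

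The event $\Bc$ is a union of at most $2p^2$ events $\{\ip wx>\lambda\}$ with $w=\frac12(\pm d^i\pm d^j)$. We have $\|w\|^2\le(1+\mu_0+2R)/2\le1-(1-\mu_0)/4$, and $\E e^{\theta\ip wz}\le H$ by convexity. Bound each indicator by $e^{\theta\ip wx-\gamma^2}$ and shift the Gaussian vector:
\[
\E\big[\|x\|^3e^{\theta\ip wx-\gamma^2}\big]=e^{\gamma^2\|w\|^2/2-\gamma^2}\,\E\big[e^{\theta\ip wz}\|z+\lambda w+\varepsilon\|^3\big].
\]
It remains to use $\|z\|\le k$.
\end{proof}

\begin{lemma}[Gaussian tails]\label{lem:gauss}
We have $\theta\le q_1/q\le\theta(1+\gamma^{-2})=\theta+1/\lambda$. If $\lambda\ge1$, then for $u,w\ge0$ and any centered variable $Y$:
\begin{itemize}
\item[\rm(i)] $Q(u+w)\le Q(u)e^{(\theta+1)w}$;
\item[\rm(ii)] $\E Q(u+Y)\ge Q(u)e^{-\E Y^2/(2\sigma^2)}$;
\item[\rm(iii)] $Q(u)\ge qe^{\theta u-u^2/(2\sigma^2)}$.
\end{itemize}
\end{lemma}
\begin{proof}
By the classical bounds on Mills' ratio, the hazard rate of the standard normal law at $\gamma>0$ lies in $[\gamma,\gamma+1/\gamma]$. This is the first claim. The derivative of this hazard rate lies in $(0,1)$ on the whole line \citep{Sam53}, so $-\sigma^{-2}\le(\log Q)''\le0$. Concavity gives (i). Taylor's formula for $\log Q$ gives (iii) and, with Jensen's inequality, (ii).
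\end{proof}

\begin{lemma}[Sums over a random support]\label{lem:mgf}
Assume $|a|\le1$. Let $\zeta\in\R^p$, $|I|\le2$ and $Y=\sum_{l\notin I}\zeta_l\alpha_l$. Conditionally on $(J\cap I,\alpha_I)$, we have $\E Y=0$, $\E Y^2\le2\rho\|\zeta_{-I}\|^2$ and, for all $u\in\R$,
\[
\E e^{uY}\le\exp\big(\rho u^2\|\zeta_{-I}\|^2M(|u|\,\|\zeta_{-I}\|_\infty)\big).
\]
\end{lemma}
\begin{proof}
The set $J\setminus I$ is a uniform subset of size $k'\le k$ among $p'\ge p/2$ indices, which gives the first two claims. Let $w_l=\E e^{u\zeta_la}\le1+\frac12u^2\zeta_l^2M(|u\zeta_l|)$. By Maclaurin's inequality, $\E e^{uY}=\E\prod_{l\in J\setminus I}w_l\le(\sum_{l\notin I}w_l/p')^{k'}$. Conclude with $1+y\le e^y$ and $k'/p'\le2\rho$.
\end{proof}

\begin{lemma}[Uniform deviations]\label{lem:dev}
Let $\Tc=\{\|\alpha\|_\infty\le10\sqrt{\log n},\ \|\varepsilon\|_\infty\le10\sigma\sqrt{\log n}\}$ and $\Uc\subset\Dc$. Suppose that $|\Delta f_x(D)|\mathbf 1_\Tc\le U$ and $\E[(\Delta f_x(D))^2\mathbf 1_\Tc]\le V$ for all $D\in\Uc$. If
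\[
\max\{\sigma,1/\lambda,1/\epsilon\}\le n^2\qquad\text{and}\qquad n/\log n\ge Cmp\,(1+V/\epsilon^2+U/\epsilon),
\]
then $\sup_\Uc|\Delta F_n-\Delta F|\le\epsilon$ with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
We have $\Pr(\Tc^c)\le4pn^{-50}$ and $p\le n$, so all $n$ signals satisfy $\Tc$ except with probability $1/(2n)$. Since $|\Delta f_x|\le\|x\|^2/2$, the Cauchy--Schwarz inequality gives $\E[|\Delta f_x|\mathbf 1_{\Tc^c}]\le\epsilon/4$.

Suppose that the corresponding columns of $D$ and $D'$ are within $\eta$ of each other. An optimal code has residual at most $\|x\|$ and $\ell_1$-norm at most $\|x\|^2/(2\lambda)$. Using it with the other dictionary gives
\[
|f_x(D)-f_x(D')|\le\eta\|x\|^3/\lambda+\eta^2\|x\|^4/\lambda^2 .
\]
On $\Tc$ we have $\|x\|\le n^5$, so this is at most $\epsilon/4$ for $\eta=n^{-20}$. The set $\Uc$ contains an $\eta$-net with at most $(Cn^{20})^{mp}$ points. At each of them, Bernstein's inequality shows that the empirical mean of $\Delta f_x\mathbf 1_\Tc$ is within $\epsilon/4$ of its expectation, except with probability $2\exp(-cn\epsilon^2/(V+U\epsilon))$. A union bound ends the proof.
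\end{proof}

\end{document}
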